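# The Modified Bethe Permanent of an n × n Nonnegative Matrix: Bounds, Local Minima, and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vatedka and Vontobel approximated the permanent of a nonnegative matrix using a normal factor graph (NFG) in which each row is merged with a column. They bounded the error of this modified Bethe permanent for 3 × 3 matrices. For larger matrices they showed that the Bethe free energy function is not convex, and conjectured that all its local minima are global. We prove this conjecture for nonnegative matrices of every size with nonzero permanent. We also show that the modified Bethe permanent lies between the Bethe permanent and the permanent, and that for rational matrices it has a deterministic fully polynomial-time approximation scheme. These results extend to arbitrary mergers of rows and columns, the last one to mergers of bounded size. The resulting error factor $2^{n/2}$ is attained for every even $n\ge4$. Preprocessing by a maximum-weight matching does not lower the base $\sqrt2$, but another reordering does.

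## I. INTRODUCTION

The permanent of an $n\times n$ matrix $\Theta=(\theta_{ij})$ is
$$\operatorname{perm}(\Theta):=\sum_{\sigma\in S_n}\prod_{i=1}^n\theta_{i\sigma(i)}.$$
Throughout, $\Theta$ is nonnegative and $\operatorname{perm}(\Theta)>0$.

Exact evaluation is #P-hard [1], although a randomized approximation scheme exists [2]. A standard deterministic estimate is the Bethe permanent $\operatorname{perm}_{\rm B}(\Theta)$. It comes from the convex Bethe free energy function of an NFG with one function node per row and per column [3]. Gurvits [4] proved the first, and Anari and Rezaei [5] the second, of the inequalities
$$\operatorname{perm}_{\rm B}(\Theta)\le\operatorname{perm}(\Theta)\le2^{n/2}\operatorname{perm}_{\rm B}(\Theta).\tag{1}$$

Vatedka and Vontobel [6] merged the nodes of row $i$ and column $i$, and combined the resulting parallel edges. This gives a free energy function $F_{\rm MB}$ and an estimate $\operatorname{perm}_{\rm MB}$, with error
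$$\eta_{\rm MB}(\Theta):=\frac1n\log_2\frac{\operatorname{perm}(\Theta)}{\operatorname{perm}_{\rm MB}(\Theta)}.$$
For $n=3$ their NFG is a single cycle. In that case they analyzed the sum-product algorithm (SPA), proved that $F_{\rm MB}$ is convex, and obtained the tight bounds $0\le\eta_{\rm MB}\le1/3$. For $n>3$ they showed that convexity fails and studied the error numerically.

We prove the following for all $n$.

- We have $\operatorname{perm}_{\rm B}\le\operatorname{perm}_{\rm MB}\le\operatorname{perm}$, so $0\le\eta_{\rm MB}\le1/2$ by (1). The lower bound is attained for every $n$, and the upper bound for every even $n\ge4$ (Propositions 2 and 5).
- Every local minimum of $F_{\rm MB}$ is global, as conjectured in [6, Secs. V-A and VI]. This includes boundary and non-strict minima (Proposition 3).
- For rational $\Theta$, the number $\operatorname{perm}_{\rm MB}(\Theta)$ can be computed deterministically within a factor $1+\varepsilon$, in time polynomial in the input length and $1/\varepsilon$ (Proposition 4).
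- With the maximum-weight matching preprocessing recommended in [6], the supremum of $\eta_{\rm MB}$ over all sizes is still $1/2$ (Proposition 6). For rational $\Theta$, a polynomial-time reordering derived from [8] gives $\eta_{\rm MB}\le1/2-\varepsilon_0$ with an absolute $\varepsilon_0>0$ (Proposition 7).

Propositions 2–4 apply to every partition of the rows and columns into regions, with running time exponential in the region size. In particular, enlarging the regions never worsens the estimate.

Two lines of recent work are closely related.

- Anari [7] and Narang and Perkins [8] lowered the base $\sqrt2$ by correcting for nearly isolated $2\times2$ blocks. Anari's lower bound is a value of the Bethe objective for regions that are pairs of rows. Like the lower bounds in [9], it is proved with stable polynomials. Proposition 2 contains Anari's lower bound and also allows regions that mix rows and columns.
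- Dong and Jain [10] approximate the permanent within $(1+\varepsilon)^n$ for fixed $\varepsilon$, and Kudria, Luo, and Majid [11] within $\exp(o(n))$, in deterministic polynomial time. We do not improve these factors. Our results concern the Bethe approximations of merged NFGs, for which we know of no earlier resolution of the questions in [6].

Section II defines the NFGs, and Section III analyzes the SPA on a relaxation of them. Section IV proves the main results. Section V treats tightness and preprocessing.

## II. THE MERGED NFG $\mathsf N_{\mathcal P}(\Theta)$

### A. Regions and Beliefs

Let $G=(V,E)$ be the bipartite graph on vertices $r_1,\dots,r_n,c_1,\dots,c_n$ with an edge $e=r_ic_j$ of weight $\theta_e=\theta_{ij}$ whenever $\theta_{ij}>0$. Let $\mathcal P$ partition $V$ into *regions* of size at most $k$.

Write $E_U$ for the set of edges with an endpoint in the region $U$. Two regions form a *link* $\ell=\{U,W\}$ if $E_\ell:=E_U\cap E_W$ is nonempty. The NFG $\mathsf N_{\mathcal P}(\Theta)$ has a function node for each region and an edge for each link. We call this simple graph the *region graph*.

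A belief vector $b$ consists of distributions $b_U$ on the matchings $a\subseteq E_U$ and distributions $b_\ell$ on the matchings $z\subseteq E_\ell$. We require that $a\cap E_\ell$ has law $b_\ell$ under $b_U$ whenever $U\in\ell$. These vectors form a polytope $\mathcal B^+$.

Let $p_e(b)$ be the probability that $e$ is used, and let $m_v(b):=1-\sum_{e\ni v}p_e(b)$. With $H$ denoting entropy in nats, put
$$H_{\mathcal P}(b):=\sum_UH(b_U)-\sum_\ell H(b_\ell),\qquad \Phi(b):=H_{\mathcal P}(b)+\sum_ep_e(b)\ln\theta_e.$$
The local marginal polytope is the face $\mathcal B$ of $\mathcal B^+$ on which every $m_v$ vanishes. The Bethe free energy function [12] is the restriction $F_{\mathcal P}$ of $-\Phi$ to $\mathcal B$, and
$$\operatorname{perm}_{\mathcal P}(\Theta):=\exp\Big(-\min_{b\in\mathcal B}F_{\mathcal P}(b)\Big).$$

Three partitions are of special interest.

1) A single region gives $\operatorname{perm}(\Theta)$, by the Gibbs variational principle.

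2) Singleton regions give $\operatorname{perm}_{\rm B}(\Theta)$. Here $\mathcal B$ is the set of doubly stochastic matrices $p$ supported on $E$, and the entropy is
$$H_{\rm B}(p)=\sum_e\big[-p_e\ln p_e+(1-p_e)\ln(1-p_e)\big].\tag{2}$$

3) The regions $\{r_i,c_i\}$ give $F_{\rm MB}$ and $\operatorname{perm}_{\rm MB}(\Theta)$. In [6], each link also carries a degree-two node holding the weights. Its entropy cancels that of one of its two edges, so the free energy functions agree.

### B. Allowing Uncovered Vertices

For $x\in\mathbb R^V$, let $\Sigma(x):=\sum_vx_v$ and $\lambda_{uv}:=\theta_{uv}\exp(-x_u-x_v)$. A matching $A$, not necessarily perfect, has weight
$$w_x(A):=\prod_{e\in A}\theta_e\prod_{v\text{ uncovered}}\exp(x_v)=\exp(\Sigma(x))\prod_{e\in A}\lambda_e.$$
Let $Z_x(G)$ be the total weight. A *Gibbs matching* is drawn with probability $w_x(A)/Z_x(G)$. The Bethe counterpart of $\ln Z_x(G)$ is $f(x):=\max_{\mathcal B^+}\Phi_x$, where
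$$\Phi_x(b):=\Phi(b)+\sum_vx_vm_v(b)=\Sigma(x)+H_{\mathcal P}(b)+\sum_ep_e(b)\ln\lambda_e.$$
The function $f$ is convex. Since $\Phi$ is continuous and $\mathcal B^+$ is compact,
$$f(x)\ge\ln\operatorname{perm}_{\mathcal P}(\Theta)=\lim_{S\to\infty}f(-S\mathbf 1).\tag{3}$$
For the same reason, every limit point of maximizers of $\Phi_{-S\mathbf 1}$, as $S\to\infty$, maximizes $\Phi$ on $\mathcal B$.

### C. Graph Covers

An *$M$-cover* $\tilde G$ has $M$ labeled copies of each region, including its internal edges. For each link $\ell=\{U,W\}$, we choose one bijection between the copies of $U$ and those of $W$, and lift all of $E_\ell$ along it. Then $\tilde G$ is bipartite and inherits the weights, the vector $x$, and a partition into regions. The number of $M$-covers is $N_M:=(M!)^{\#\text{links}}$.

The *type* $\tau(A)\in\mathcal B^+$ of a matching $A$ of $\tilde G$ records the empirical distributions of its restrictions to the copies of each region and link. If $Mb$ is integral, the number of pairs $(\tilde G,A)$ with $\tau(A)=b$ is
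$$\prod_U\frac{M!}{\prod_a(Mb_U(a))!}\ \prod_\ell\prod_z(Mb_\ell(z))!=N_M\exp\big(MH_{\mathcal P}(b)+O(\ln M)\big),\tag{4}$$
uniformly in $b$. This is Vontobel's count [13]: first choose the restriction at each copy, and then choose bijections that preserve the link values.

## III. SPA FOR THE MERGED NFG

Fix $x$, let $\Lambda\ge\max_v\sum_{e\ni v}\lambda_e$, and put $\rho:=\Lambda/(1+\Lambda)$.

### A. SPA Message Update Rules

Let $g_U(a):=\prod_{e\in a}\lambda_e^{|e\cap U|/2}$, and write $a_W:=a\cap E_W$. The parallel updates and the beliefs are
$$\mu^{(t+1)}_{U\to W}(z)\propto\sum_{a:\,a_W=z}g_U(a)\prod_{W'\ne W}\mu^{(t)}_{W'\to U}(a_{W'}),$$
$$b_U^{(t)}(a)\propto g_U(a)\prod_W\mu^{(t)}_{W\to U}(a_W),$$
where the products run over regions linked to $U$. Our convergence result concerns these updates with finite $x$. The updates in [6] correspond to $x_v=-\infty$.

### B. Alternating Paths

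The components of the symmetric difference $A\triangle A'$ of two matchings are paths and even cycles. Exchanging the edges of $A$ and $A'$ on a component, which we call a *swap*, preserves both $A\triangle A'$ and $w_x(A)w_x(A')$. The next lemma is a form of van den Berg's disagreement argument [14]. It holds in any graph with $\sum_{e\ni v}\lambda_e\le\Lambda$ at every vertex.

**Lemma 1.** *Let $q\ge1$ be an integer.*

*(a) Let $A$ be a fixed set of disjoint vertex pairs and $A'$ a Gibbs matching. The component of a given vertex in $A\triangle A'$ has at least $4q$ edges with probability at most $2\rho^q$.*

*(b) Suppose that two finite subgraphs both contain every edge whose endpoints are at distance less than $4q$ from a vertex set $U$. Then the restrictions of their Gibbs matchings to $E_U$ are within total variation distance $2|U|\rho^q$.*

*Proof.* (a) Follow the two alternating walks from the vertex, one starting with $A$ and one with $A'$. If the component has at least $4q$ edges, one walk finds $q$ distinct edges of $A'$.

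Given the edges of $A'$ found so far by a walk, the rest of $A'$ is a Gibbs matching on the remaining vertices. In any Gibbs matching, a vertex $u$ is uncovered with probability at least $1/(1+\Lambda)$, because $\Pr(e\text{ is used})\le\lambda_e\Pr(u\text{ is uncovered})$ for $e\ni u$. Each walk therefore finds $q$ edges with probability at most $\rho^q$.

(b) Sample the two matchings independently. By (a), with probability at least $1-2|U|\rho^q$ all components meeting $U$ have fewer than $4q$ edges. On this event, swapping these components is a probability-preserving involution that exchanges the two restrictions to $E_U$. ∎

### C. Convergence

Call a copy of a region in a cover *$t$-good* if its ball of radius $t$ in the region graph of the cover induces a tree.

**Proposition 1.** *The function $\Phi_x$ has a unique maximizer $b(x)$ on $\mathcal B^+$. For any positive initial messages, $b_U^{(t)}$ is within total variation distance $2k\rho^{\lfloor t/4\rfloor}$ of $b_U(x)$. So is the marginal of a Gibbs matching at any $t$-good copy of $U$ in a cover.*

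*Proof.* We first show that all entries of a maximizer $b$ are positive. A step of size $\epsilon$ in a feasible direction changes $\Phi_x$ by $\kappa\epsilon\ln(1/\epsilon)+O(\epsilon)$. Here $\kappa$ is the mass that the direction places on zero entries of region beliefs, minus the mass that it places on zero entries of link beliefs. At a maximizer, $\kappa\le0$. We apply this four times.

1) Suppose that $b_\ell(\emptyset)=0$ for $\ell=\{U,W\}$. Choose $z$ with $b_\ell(z)>0$, and configurations $a$ at $U$ and $a'$ at $W$ that have positive belief and restrict to $z$. Moving mass from $(a,z,a')$ to $(a\setminus z,\emptyset,a'\setminus z)$ has $\kappa=2-1$. Hence every $b_\ell(\emptyset)$ is positive.

2) Moving toward the empty matching now shows that every $b_U(\emptyset)$ is positive.

3) If $b_\ell(z)=0$, moving mass from $(\emptyset,\emptyset,\emptyset)$ to $(z,z,z)$ has $\kappa=1$. Hence all link entries are positive.

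4) Moving toward the marginals of a uniformly random matching of $G$ now shows that all region entries are positive.

Lagrange multipliers for the consistency constraints therefore give positive messages with
$$b_U(a)\propto g_U(a)\prod_W\mu_{W\to U}(a_W),\qquad b_\ell(z)\propto\mu_{U\to W}(z)\mu_{W\to U}(z).$$
Consistency says that these messages are an SPA fixed point, as in [12].

Next, $b_U^{(t)}$ is the root marginal of the depth-$t$ computation tree, with the initial messages on the links leaving depth $t$. Conditioning on the values of these links only deletes vertices from regions at depth $t$. Thus $b_U^{(t)}$ is a mixture of Gibbs marginals in subgraphs that contain all edges within and between regions at depth less than $t$.

Starting from the fixed point shows that $b_U$ is also such a mixture. So is the marginal at a $t$-good copy, by conditioning on the edges not contained in its ball. By Lemma 1(b), any two such mixtures are within distance $2k\rho^{\lfloor t/4\rfloor}$. Letting $t\to\infty$ also gives uniqueness. ∎

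Since the maximizer is unique, $f$ is differentiable, with $\partial f/\partial x_v=m_v(b(x))$.

We next apply the 2-cover method of Csikvári [15] and Lelarge [16] to the region graph.

**Lemma 2.** *There is a sequence of covers $\tilde G_j$, of degrees $M_j$, whose region graphs have girth tending to infinity, such that for every $x$,*
$$f(x)=\lim_{j\to\infty}\frac1{M_j}\ln Z_x(\tilde G_j)\le\ln Z_x(G).\tag{5}$$

*Proof.* If the region graph is a forest, take $\tilde G_j=G$. Otherwise let $g$ be its girth. No 2-cover has a shorter cycle. A random 2-cover has on average as many $g$-cycles as the base, whereas the trivial 2-cover has twice as many. Hence some 2-cover has fewer. Iterating gives a tower of 2-covers with girth tending to infinity.

A matching in a 2-cover projects to a disjoint union of doubled edges, paths, and cycles, and the projection determines its weight. A doubled edge has one lift to a matching, and a path or cycle has at most two. In the trivial cover each path or cycle has exactly two, because $G$ is bipartite. Hence a 2-cover at most squares $Z_x$, which gives $Z_x(\tilde G_j)\le Z_x(G)^{M_j}$.

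For the limit, put
$$D_j(S):=\frac1{M_j}\ln Z_{x+S\mathbf 1}(\tilde G_j)-f(x+S\mathbf 1).$$
The derivative of the first term is the expected number of uncovered vertices divided by $M_j$. Thus $|D_j'(S)|\le2n$, and Proposition 1 gives $D_j'(S)\to0$ for every $S$. By bounded convergence, $D_j(0)-D_j(S)\to0$.

As $S\to\infty$, both terms of $D_j(S)$ equal $\Sigma(x+S\mathbf 1)+o(1)$, uniformly in $j$. For the first term, the error lies between $0$ and $\exp(-2S)\sum_e\lambda_e$. For the second, use compactness and the fact that the empty matching is the only point of $\mathcal B^+$ with all $p_e=0$. Hence $D_j(0)\to0$. ∎

## IV. THE MODIFIED BETHE PERMANENT OF AN n × n MATRIX

### A. Correctness

Applying Lemma 2 to a cover, rather than to $G$, lets us compare two partitions.

**Proposition 2.** *If $\mathcal P$ refines $\mathcal P'$, then*
$$\operatorname{perm}_{\rm B}(\Theta)\le\operatorname{perm}_{\mathcal P}(\Theta)\le\operatorname{perm}_{\mathcal P'}(\Theta)\le\operatorname{perm}(\Theta).$$
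*In particular, $0\le\eta_{\rm MB}(\Theta)\le1/2$ for every $n$.*

*Proof.* Let $\tilde G$ be an $M$-cover with respect to $\mathcal P'$. Splitting its regions according to $\mathcal P$ makes it an $M$-cover with respect to $\mathcal P$. Copying the optimal $\mathcal P$-beliefs to all its regions and links gives a belief vector for $\tilde G$ of value $Mf_{\mathcal P}(x)$. The inequality in (5), applied to $\tilde G$ with this finer partition, gives
$$Mf_{\mathcal P}(x)\le\ln Z_x(\tilde G).$$
Now let $\tilde G$ run through the sequence of Lemma 2 for $\mathcal P'$. We obtain $f_{\mathcal P}(x)\le f_{\mathcal P'}(x)$, and (3) gives the middle inequality. The outer inequalities are the cases of the finest and the coarsest partition. The last statement follows from (1). ∎

### B. Local Minima

Since $F_{\rm MB}$ is not convex, we replace line segments by random polynomial curves. Let $\Gamma$ be the set of curves $\gamma:[0,1]\to\mathcal B^+$ such that every $p_e(\gamma(s))$ is affine in $s$ and every coordinate of $\gamma(s)$ has the form
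$$\sum_{j=0}^k\alpha_j\binom kj s^j(1-s)^{k-j},\qquad 0\le\alpha_j\le1.\tag{6}$$
The set $\Gamma$ is compact and its curves are uniformly Lipschitz. Each coordinate is either identically zero or positive on $(0,1)$. Hence $\Phi(\gamma(s))$ is real analytic on $(0,1)$ and continuous on $[0,1]$.

**Lemma 3.** *For every $b\in\mathcal B^+$ and every $x$, there is a random curve $\gamma\in\Gamma$ with $\gamma(0)=b$ and $\gamma(1)=b(x)$ almost surely, such that*
$$\mathbb E\,\Phi_x(\gamma(s))\ge\Phi_x(b)\qquad\text{for all }s\in[0,1].$$

*Proof.* Rational points are dense in $\mathcal B^+$, and probability measures on $\Gamma$ are weakly compact. We may therefore assume that $b$ is rational. Let $M\to\infty$ through values for which $Mb$ is integral. Implied constants may depend on everything except $M$.

*1) Construction.* Choose $(\tilde G,A)$ uniformly among the pairs of type $b$ counted in (4). Given $\tilde G$, draw an independent Gibbs matching $A'$. Swap each component of $A\triangle A'$ independently with probability $s$, and let $A_s$ be the matching obtained from $A$. Define
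$$\gamma_M(s):=\mathbb E[\tau(A_s)\mid\tilde G,A,A'].$$
An edge depends on at most one swap, and the restriction to a copy of a region depends on at most $k$ swaps. Hence $\gamma_M\in\Gamma$. Also $\gamma_M(0)=b$ and $\gamma_M(1)=\tau(A')$.

*2) Concentration.* Given $(\tilde G,A,A')$, the restrictions of $A_s$ to two copies of a region are independent unless some component meets both copies. By Lemma 1(a), the component of any vertex has expected size $O(1)$. The expected number of dependent pairs is therefore $O(M)$, and
$$\mathbb E\|\tau(A_s)-\gamma_M(s)\|^2=O(1/M).\tag{7}$$

*3) The endpoint.* Apply the same estimate to two independent Gibbs matchings $A',A''$ on $\tilde G$, with $s=1/2$. The swapped pair has the same law as the original pair, and its two types have the same conditional mean. Thus $\mathbb E\|\tau(A')-\tau(A'')\|^2=O(1/M)$, so $\tau(A')$ concentrates around $\mathbb E[\tau(A')\mid\tilde G]$.

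Given the restrictions of $A$ to all copies, the link bijections consist of independent uniform bijections between classes of size $Mb_\ell(z)$. Every nonempty class has size $\Omega(M)$. Exploring a ball of fixed radius $t$ takes $O(1)$ steps, each of which reaches a previously seen copy with probability $O(1/M)$. Hence the expected fraction of copies that are not $t$-good tends to zero. Proposition 1 now shows that $\gamma_M(1)\to b(x)$ in probability.

*4) The inequality.* For fixed $\tilde G$, the Markov kernel $A\mapsto A_s$ preserves the Gibbs distribution, because swaps are symmetric and preserve $w_x(A)w_x(A')$. By the data processing inequality, this kernel cannot increase the relative entropy with respect to that distribution. Averaging over $\tilde G$ and adding $H(\tilde G)$ gives
$$H(\tilde G,A_s)+\mathbb E\ln w_x(A_s)\ge H(\tilde G,A)+\mathbb E\ln w_x(A).$$
By (4), the right side equals $\ln N_M+M\Phi_x(b)+O(\ln M)$. There are only polynomially many types, so conditioning on $\tau(A_s)$ and using (4) bounds the left side from above by
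$$\ln N_M+M\,\mathbb E\,\Phi_x(\tau(A_s))+O(\ln M).$$
By (7) and the uniform continuity of $\Phi_x$, we get $\mathbb E\,\Phi_x(\gamma_M(s))\ge\Phi_x(b)-o(1)$ for each $s$. Any weak subsequential limit of $\gamma_M$ has the required properties. ∎

**Proposition 3.** *For every partition $\mathcal P$, every local minimum of $F_{\mathcal P}$ on $\mathcal B$ is global. In particular, this holds for $F_{\rm MB}$.*

*Proof.* Let $b$ be a local maximizer of $\Phi$ on $\mathcal B$. Apply Lemma 3 with $x=-S\mathbf 1$ and $S>0$. Since $\Phi\ge\Phi_x$ on $\mathcal B^+$, with equality at $b$,
$$\mathbb E\,\Phi(\gamma(s))\ge\Phi(b)\qquad\text{for all }s.\tag{8}$$
Let $S\to\infty$ along a subsequence on which both $b(x)$ and the law of $\gamma$ converge. The limiting curve satisfies (8), starts at $b$, and ends at a global maximizer $b^*$ of $\Phi$ on $\mathcal B$. Each $m_v(\gamma(s))$ is affine in $s$ and vanishes at both ends, so the curve lies in $\mathcal B$.

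The curves are uniformly Lipschitz. Hence there is a deterministic $s_0>0$ such that $\Phi(\gamma(s))\le\Phi(b)$ for $s\le s_0$. By (8), almost surely equality holds at every rational $s\le s_0$. Analyticity then makes $\Phi(\gamma(s))$ constant on $[0,1]$, so $\Phi(b)=\Phi(b^*)$. ∎

### C. Computation

Using (3) directly can make $\Lambda$ exponentially large. We instead search for an $x$ at which $f$ is nearly minimal and $\Lambda$ is polynomial. The idea of optimizing the weights, and of controlling the error through correlations of uncovered vertices, was used for the permanent itself in [11].

We need the following result of Heilmann and Lieb [17] (see also [11, Fact 4.5]). In a Gibbs matching of a bipartite graph, the events that $u$ and $v$ are uncovered are nonnegatively correlated if $u$ and $v$ lie on opposite sides. The edge $uv$ is used with probability $\lambda_{uv}\Pr(u,v\text{ are both uncovered})$. Applying these facts in the covers of Lemma 2, and using Proposition 1, gives
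$$\lambda_{uv}\,m_u(b(x))\,m_v(b(x))\le1.\tag{9}$$

**Proposition 4.** *Given a rational $\Theta$ of bit length $I$, a partition $\mathcal P$ with regions of size at most $k$, and $0<\varepsilon<1$, one can deterministically compute $\ln\operatorname{perm}_{\mathcal P}(\Theta)$ within additive error $\varepsilon$ in time $n^{O(k)}\operatorname{poly}(I,1/\varepsilon)$.*

*Proof.* Delete the edges that lie in no perfect matching. By Birkhoff's theorem they have $p_e=0$ on $\mathcal B$, so $\operatorname{perm}_{\mathcal P}$ is unchanged. Put
$$K:=n\ln(n+1)+n\max_e|\ln\theta_e|.$$
By (5), $f(0)\le K$. Every perfect matching $P$ satisfies
$$\Big|\Sigma(x)+\sum_{e\in P}\ln\lambda_e\Big|=\Big|\sum_{e\in P}\ln\theta_e\Big|\le K.\tag{10}$$

*1) A well-conditioned point.* For $0<\delta\le1/2$, let
$$\psi(\delta):=\inf_x\big[f(x)-\delta\Sigma(x)\big].$$
Evaluating $\Phi_x$ at the matching $\{e\in P:\lambda_e>1\}$ and using (10) gives
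$$f(x)-\delta\Sigma(x)\ge-K+\delta\sum_{e\in P}|\ln\lambda_e|.$$
Wherever the left side is at most $f(0)$, every edge therefore satisfies $|\ln\lambda_{uv}|\le2K/\delta$, and hence $|x_u+x_v|\le3K/\delta$.

Each component of $G$ has as many rows as columns. Adding a constant to $x$ on its rows and subtracting it on its columns thus changes neither $\lambda$ nor $\Sigma$. We may set one coordinate in each component to zero. It follows that the infimum is attained at some $x^\delta$ with $\|x^\delta\|_\infty\le6nK/\delta$.

At this point $m_v(b(x^\delta))=\delta$ for all $v$. By (9) and (10),
$$\lambda_e(x^\delta)\le\delta^{-2},\qquad-\Sigma(x^\delta)\le K+2n\ln(1/\delta).\tag{11}$$

*2) Its value.* For $\delta'\le1/4$, using $x^{\delta'}$ as a trial point gives
$$\psi(2\delta')\le\psi(\delta')+\delta'\big(K+2n\ln(1/\delta')\big).$$
By (3), $\limsup_{\delta'\to0}\psi(\delta')\le\ln\operatorname{perm}_{\mathcal P}(\Theta)$. Summing over $\delta'=\delta/2,\delta/4,\dots$ yields
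$$\psi(\delta)\le\ln\operatorname{perm}_{\mathcal P}(\Theta)+\delta\big(K+2n\ln(4/\delta)\big).$$
The empty matching shows that $f\ge\Sigma$, so $(1-\delta)\Sigma(x^\delta)\le\psi(\delta)\le K$. Consequently
$$f(x^\delta)\le\ln\operatorname{perm}_{\mathcal P}(\Theta)+\delta\big(3K+2n\ln(4/\delta)\big).$$
Fix $\delta$, with $1/\delta$ polynomial in $I$ and $1/\varepsilon$, so that the last term is at most $\varepsilon/3$.

*3) Evaluation.* Suppose that $x$ is polynomially bounded and that all $\lambda_e\le3\delta^{-2}$. We may take $\Lambda=3n\delta^{-2}$. By Proposition 1, $O(\Lambda\ln(2k/\xi))$ SPA iterations give the beliefs within error $\xi$. Each region has at most $(n+1)^k$ configurations.

The updates only add, multiply, and divide positive numbers. One iteration therefore magnifies existing relative errors by a factor $O(n)$, and polynomially many bits of precision suffice. Substituting the beliefs into $\Phi_x$ and $m_v$ gives $f(x)$ and $\nabla f(x)$ with exponentially small error, within the claimed time bound.

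*4) Search.* Start at $x=0$ and repeat $x\leftarrow x-\frac{\varepsilon}{6n}h$, where $h$ is chosen as follows.

- If some edge has $\lambda_{uv}>3\delta^{-2}$, let $h$ be $-1$ at $u$ and $v$, and zero elsewhere. By (11), $\langle h,x-x^\delta\rangle>1$.
- Otherwise record $f(x)$ and let $h=\nabla f(x)$. By convexity, $\langle h,x-x^\delta\rangle\ge f(x)-f(x^\delta)$.

In both cases $\|h\|_2^2\le2n$. Until a value at most $f(x^\delta)+\varepsilon/3$ is recorded, each step decreases $\|x-x^\delta\|_2^2$ by at least $\varepsilon^2/(18n)$. At least half of this decrease survives sufficiently small rounding errors.

Initially $\|x-x^\delta\|_2^2\le2n(6nK/\delta)^2$, so polynomially many steps suffice, and the iterates stay polynomially bounded. Return the smallest recorded value. By (3), it has the required accuracy. ∎

## V. TIGHTNESS AND PREPROCESSING

We now return to the regions $\{r_i,c_i\}$ and identify each with its index $i$.

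### A. Worst-Case Matrices

**Lemma 4.** *If $\theta_{ij}\theta_{ji}=0$ for all $i\ne j$, then $\operatorname{perm}_{\rm MB}(\Theta)=\operatorname{perm}_{\rm B}(\Theta)$.*

*Proof.* Let $b\in\mathcal B$. Under $b_i$, let $X$ and $Y$ be the edges covering $r_i$ and $c_i$. Each determines the indicator $D$ of the edge $r_ic_i$, so $H(b_i)\le H(X)+H(Y)-H(D)$. Every link consists of one edge. Summing gives $H_{\mathcal P}(b)\le H_{\rm B}(p(b))$, and hence $\operatorname{perm}_{\rm MB}\le\operatorname{perm}_{\rm B}$. Proposition 2 gives the reverse inequality. ∎

**Proposition 5.** *The value $\eta_{\rm MB}=0$ is attained for every $n$, and $\eta_{\rm MB}=1/2$ for every even $n\ge4$.*

*Proof.* The identity matrix gives the first claim. For the second, we shift the columns of Gurvits's block-diagonal example [4]. Let $\theta_{ij}=1$ if $i\in\{2q-1,2q\}$ and $j\in\{2q,2q+1\}$ for some $q$, with indices modulo $n$, and let all other entries vanish. Then $\operatorname{perm}(\Theta)=2^{n/2}$. Each row has two nonzero entries, so (2) vanishes and $\operatorname{perm}_{\rm B}(\Theta)=1$.

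For $n\ge6$, apply Lemma 4. For $n=4$, the configurations at regions $1$, $2$, and $4$ are determined by the links $\{1,3\}$, $\{1,2\}$, and $\{1,4\}$, respectively. The configuration at region $3$ is determined by the links $\{2,3\}$ and $\{3,4\}$ together. Hence $H_{\mathcal P}\le0$ on $\mathcal B$, and again $\operatorname{perm}_{\rm MB}(\Theta)=1$. ∎

Adding a $1\times1$ block gives $\eta_{\rm MB}=1/2-1/(2n)$ for odd $n\ge5$. We do not determine the exact worst case for these sizes.

### B. Maximum-Weight Matching Preprocessing

In the simulations of [6], a maximum-weight matching was first moved to the diagonal, and $\eta_{\rm MB}$ stayed well below $1/2$. This does not persist for large matrices.

**Proposition 6.** *For every integer $L\ge3$, there is a matrix of size $n=L(2L)^L$, with entries in $\{0,1,2\}$, whose unique maximum-weight permutation is the identity and for which $\eta_{\rm MB}\ge1/2-6/L$.*

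*Proof.* Let $d=(2L)^L$, and form an $L\times L$ array of $d\times d$ blocks. The diagonal blocks are $2I_d$. For $q<L$, block $(q,q+1)$ is $I_{d/2}\otimes\mathbf 1_{2\times2}$. Block $(L,1)$ is $\mathbf 1_{d\times d}$, and the remaining blocks vanish.

Only the identity has weight $2^n$, and Lemma 4 applies. The permutations without fixed points give
$$\ln\operatorname{perm}(\Theta)\ge\ln d!+\frac{n-d}2\ln2\ge d\ln d-d+\frac{n-d}2\ln2.$$

Let $p$ be doubly stochastic and supported on $E$. Comparing the row and column sums of each off-diagonal block shows that all diagonal blocks of $p$ have the same average diagonal entry $s$.

Consider a row in one of the first $L-1$ block rows, with diagonal entry $u$ and other entries $y_1,y_2$. Its contribution to (2) is
$$-u\ln u+(1-u)\ln(1-u)+\sum_{j=1}^2\big[(y_j+u)\ln(y_j+u)-y_j\ln y_j\big]\le-u\ln u+2u,$$
because $y\ln y$ has derivative at most $1$ on $(0,1]$. A row in the last block row contributes at most
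$$-u\ln u+(1-u)\ln(1-u)+(1-u)\ln\frac d{1-u}=-u\ln u+(1-u)\ln d.$$
The weights contribute $ns\ln2$. By Jensen's inequality and the identity $d\ln d=n\ln(2L)$,
$$\ln\operatorname{perm}_{\rm B}(\Theta)\le d\ln d+n\max_{s\ge0}\big[-s\ln s+s(2-\ln L)\big]=d\ln d+\mathrm e\,d.$$
Therefore
$$\eta_{\rm MB}\ge\frac12-\frac1L\Big(\frac12+\frac{1+\mathrm e}{\ln2}\Big)\ge\frac12-\frac6L.\qquad∎$$

### C. A Reordering with a Better Guarantee

We use the following result of Narang and Perkins [8, Algorithms 1–2 and Theorems 1.6–1.7]. Given a rational $\Theta$, their deterministic polynomial-time algorithm selects a possibly empty family of positive $2\times2$ submatrices $C$ with disjoint rows and columns. It also selects one entry on the lighter diagonal of each $C$.

Let $s_C$ be $\operatorname{perm}(C)$ divided by the weight of the heavier diagonal. Form $\Theta'$ by setting the selected entries to zero and dividing by $s_C$ every entry that lies in a row of $C$ but outside $C$. They prove that, for an absolute $\varepsilon_0>0$,
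$$\operatorname{perm}(\Theta)\le2^{(1/2-\varepsilon_0)n}R,\qquad R:=\operatorname{perm}_{\rm B}(\Theta')\prod_Cs_C.$$
After reordering, the modified Bethe permanent is at least as accurate as their estimate $R$.

**Proposition 7.** *Permute the rows and columns of a rational $\Theta$ so that every selected $C$ is a principal submatrix. Then $\operatorname{perm}_{\rm MB}(\Theta)\ge R$, and hence $\eta_{\rm MB}(\Theta)\le1/2-\varepsilon_0$.*

*Proof.* Each $C$ now occupies two regions and the link between them. It therefore lifts to $M$ disjoint copies in every $M$-cover $\tilde G$. Let $\tilde\Theta$ and $\tilde\Theta'$ be the lifts of the two matrices.

We apply the flipping argument of [8] in the cover. From a perfect matching of $\tilde\Theta'$, generate perfect matchings of $\tilde\Theta$ by choosing either diagonal in each copy of a $C$ that is matched internally. Different matchings generate disjoint families. An internally matched copy multiplies the total weight by $s_C$. Every other copy has a row matched outside it, and restoring that entry also multiplies the weight by $s_C\ge1$. Hence
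$$Z_x(\tilde G)\ge\operatorname{perm}(\tilde\Theta)\ge\operatorname{perm}(\tilde\Theta')\prod_Cs_C^M\ge R^M.$$
The last step uses (1) and the inequality $\operatorname{perm}_{\rm B}(\tilde\Theta')\ge\operatorname{perm}_{\rm B}(\Theta')^M$, which follows by copying beliefs. Lemma 2 gives $f(x)\ge\ln R$ for every $x$, and (3) completes the proof. ∎
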